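# Quantum-Inspired Support Vector Machine with Quadratic Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Bao and Huang showed that the classification expression of a least squares support vector machine (LS-SVM) can be estimated in time polylogarithmic in the size of the data and polynomial in its rank $k$ and condition number $\kappa$. The fastest later algorithms take time at least $K^2$, where $K\le k\kappa^2$ is the squared Frobenius norm of the data divided by the squared smallest singular value. We give an algorithm with running time $\tilde O(K(d+\epsilon^{-2}))$, where $d\le\min(k,K)$ is the effective dimension. It allows any regularization, needs no rank assumption when the regularization is positive, and measures the error in the inverse covariance norm of the query point. For error $\epsilon\kappa\sqrt m\|x\|$ on $m$ data points, the time is $\tilde O(k^2\kappa^2+k\kappa^2/\epsilon^2)$. We also prove the lower bound $\Omega(k\kappa^2/\epsilon^2)$. The algorithm is therefore optimal up to logarithmic factors when the rank is bounded or $\epsilon\le k^{-1/2}$.

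## I. Introduction

Several quantum machine learning algorithms run in time polylogarithmic in the size of their input. Tang [3], building on Frieze, Kannan and Vempala [4], showed that a classical computer can often do the same if it may sample entries according to their squared magnitudes. For these problems the remaining question is the size of the polynomial gap.

The LS-SVM [5] is a basic example. Rebentrost, Mohseni and Lloyd [2] gave a quantum algorithm for it, and Ding, Bao and Huang [1] gave a classical counterpart. Their main theorem concerns a data matrix $X$ of norm $1$, rank $k$ and condition number $\kappa$. It estimates the classification expression at a point $x$ to error $\epsilon\kappa^2\sqrt m\|x\|$, in time polynomial in $k$, $\kappa$, $1/\epsilon$ and $\log(mn)$.

Chia et al. [6] extended this to the LS-SVM with bias, and faster algorithms followed for the underlying regression problem. Put $K=\kappa^2\|X\|_F^2\le k\kappa^2$. The stated running times are:

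- $\tilde O(K^3\kappa^2/\epsilon^4)$, by Gilyén, Song and Tang [7];
- $\tilde O(K^2\kappa^2/\epsilon^4)$, by Chepurko et al. [8];
- $\tilde O(K^2\kappa^7/\epsilon^2)$, by Bakshi and Tang [11];
- $\tilde O(K^2\kappa^2/\epsilon^2)$ for consistent systems, by Chen et al. [10], following Shao and Montanaro [9].

These works approximate the whole solution vector, and they normalize the error in different ways. Every one of the bounds contains the factor $K^2$. Lower bounds of order $K$ for sampling tasks are due to Mande and Shao [12]. Recently Chakrabarti et al. [13] proved that nearly $K^2$ queries are needed to sample from the solution of a well-conditioned system of full rank.

We show that one of the two factors $K$ can be replaced by the effective dimension, and so by the rank. We also show that the accuracy costs only an additive $K/\epsilon^2$. For the task of [1] this gives time $\tilde O(k^2\kappa^2+k/\epsilon^2)$. There is no conflict with [13], whose instances have effective dimension of order $K$.

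The earlier algorithms work with about $K$ rows and $K$ columns. Ours first finds $\tilde O(d)$ rows and columns of high ridge leverage, without reading a $K\times K$ submatrix. It then uses them to precondition a randomly sparsified iteration.

Several ingredients are known. Ridge leverage sampling is developed in [14], and [8] relates it to quantum-inspired algorithms. Repeated halving of the ridge parameter is from [15], and the estimation of scores by random projections is from [16]. Running tests at a random precision follows [17]. The iteration combines random sparsification [18] with the two-grid Nyström method [19], and its correction term is a control variate as in [20]. The new steps are the test that finds high-leverage rows at average cost $\tilde O(d)$ per candidate, and the analysis of the preconditioned iteration.

## II. Preliminary

### A. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B^+$ for the pseudoinverse. Rows and columns are $B_{i,*}$ and $B_{*,j}$. The letter $C$ denotes absolute constants, which may change from line to line. The notation $\tilde O$ hides powers of $\log(2K/\epsilon)$. We use exact real arithmetic, and uniform and Gaussian random numbers have unit cost.

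### B. Least squares SVM

The data points are the columns of $X\in\mathbb R^{n\times m}$, $X\neq0$, and the labels are $y\in\{\pm1\}^m$. As in the main theorem of [1], the kernel is linear and the bias is zero. For a regularization parameter $\lambda=\gamma^{-1}\ge0$, let
$$\alpha=(X^TX+\lambda I)^+y .$$
The class of a point $x$ is the sign of the *classification expression* $x^TX\alpha$.

Let $s_1\ge s_2\ge\dots\ge s_{\min}>0$ be the nonzero singular values of $X$. The algorithm is given $\sigma>0$ and $1\le d\le K$ such that
$$\lambda\le\sigma^2\le\lambda+s_{\min}^2,\qquad \|X\|_F^2\le K\sigma^2,\qquad \sum_i\frac{s_i^2}{s_i^2+\sigma^2}\le d. \tag{1}$$
The last sum is the *effective dimension*. It is at most the rank and at most $K$. If $\lambda>0$, one may always take $\sigma^2=\lambda$.

### C. The sampling technique

*Sampling access* to a vector $v$ means that we can query its entries and its norm, and draw $i$ with probability $v_i^2/\|v\|^2$. We assume sampling access to every row and column of $X$, and to the vectors of row norms and column norms. This is the model of [13]. Each access counts as one operation. Storing $X$ and $X^T$ in binary trees [3] implements it in time $O(\log(mn))$. We need only entry queries to $x$ and $y$.

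For a matrix $B$ with rows $b_i^T$, define
$$\tau_i(B)=b_i^T(B^TB+I)^{-1}b_i,\qquad \operatorname{ed}(B)=\sum_i\tau_i(B).$$
Then $\tau_i(B)\le\min(1,\|b_i\|^2)$ and $\operatorname{ed}(B)=\operatorname{ed}(B^T)$. Also, $\operatorname{ed}(B)$ is an increasing concave function of $B^TB$.

**Definition 1.** A nonnegative diagonal matrix $D$ is a *$\delta$-sample* of $B$ if
$$\pm B^T(D-I)B\preceq\delta\,(B^TB+I).$$

**Lemma 1.** Let $0<\delta\le1$ and $\ell\ge1$. Each of the following constructions gives a $\delta$-sample of $B$, except with probability $8(1+\|B\|_F^2)e^{-\delta^2\ell/5}$.

(a) Draw $N\ge\ell\|B\|_F^2$ rows independently with probabilities $p_i=\|b_i\|^2/\|B\|_F^2$. Each draw of row $i$ adds $1/(Np_i)$ to $D_{ii}$.

(b) Keep each row independently with a probability $\pi_i\ge\min(1,\ell\tau_i(B))$, and give it weight $1/\pi_i$.

*Proof.* We use the matrix Bernstein inequality with intrinsic dimension [21, Theorem 7.3.1], in the following form. Let $Y_i\succeq0$ be independent, with $\|Y_i\|\le1/\ell$ and $Y=\sum_i\mathbb EY_i\preceq I$. Then $\|\sum_iY_i-Y\|\le\delta$, except with probability $8(1+\operatorname{tr}Y)e^{-\delta^2\ell/5}$. Apply this to the random summands of $B^TDB$, multiplied on both sides by $(B^TB+I)^{-1/2}$. Rows with $\pi_i=1$ contribute no error. ∎

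### D. The preliminary algorithms

For a matrix $W$, write
$$\mathcal J(W)=\begin{pmatrix}0&-W^T\\W&0\end{pmatrix}.$$
This matrix is skew-symmetric, so $\|(I+\mathcal J(W))^{-1}\|\le1$.

**Lemma 2 (small systems).** Let $W$ be an explicit $p\times q$ or $q\times p$ matrix. Given $f$ and $\iota>0$, one can find $v$ with $\|(I+\mathcal J(W))v-f\|\le\iota$ in expected time
$$O\Big(q\,(p+\|W\|_F^2)\log\big(2+(1+\|W\|_F)\|f\|/\iota\big)\Big).$$
In particular, one can apply $(WW^T+I)^{-1}$ and $W^T(WW^T+I)^{-1}$ to a vector, with error $\iota$, in this time.

*Proof.* By symmetry, let $W$ be $p\times q$. For the exact solution $v=(v_1,v_2)$, the vector $(v_1-f_1,v_2)$ is the minimum-norm solution of $[W,\,I]u=f_2-Wf_1$.

Apply the randomized Kaczmarz method [22], started at $0$. On a consistent system with matrix $B$, each step multiplies the expected squared distance to the minimum-norm solution by at most $1-1/(\|B\|_F^2\|B^+\|^2)$. Here that factor is at most $1-1/(p+\|W\|_F^2)$, and a step costs $O(q)$. Check the residual every $\lceil p+\|W\|_F^2\rceil$ steps. ∎

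The next two lemmas are proved in Appendices A and B.

**Lemma 3 (sparsification).** Let $z=\sum_{j=1}^sc_ja_j$, with sampling access to each $a_j$, and let $\nu=\sum_j|c_j|\|a_j\|$. For any integer $t\ge1$, one can produce a random vector $\hat z$ with at most $t$ nonzero entries, each having the sign of the corresponding entry of $z$, such that
$$\mathbb E\hat z=z,\qquad \operatorname{Cov}(\hat z)\preceq\frac{3+\|z\|^2}{t}\,I .$$
The expected time is $O\big((1+t\nu^2)\log(2s)+s(1+t\|z\|^2)\big)$.

**Lemma 4 (row selection).** Fix a constant $0<\delta\le1/4$. Suppose we have sampling access to the rows of $B$ and to its vector of row norms. Entry queries may cost $\tilde O(1)$, and the other accesses may cost $\tilde O(d)$.

There is an algorithm that runs in time $\tilde O(dK)$ and returns a diagonal $D\succeq0$ with $\tilde O(d)$ nonzero entries and $\mathbb ED\preceq I$. If $\|B\|_F^2=O(K)$ and $\operatorname{ed}(B)=O(d)$, then $D$ is a $\delta$-sample of $B$ with probability at least $0.999$.

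## III. Quantum-Inspired SVM Algorithm

Put $A=X^T/\sigma$ and $\mu=1-\lambda/\sigma^2\in[0,1]$. In Sections III–V, except in the statements of Theorem 1 and Corollary 1, $y$ denotes the label vector divided by $\sqrt m$. Then
$$X\alpha=\frac{\sqrt m}{\sigma}\,w^*,\qquad w^*=(A^TA+(1-\mu)I)^+A^Ty .$$
By (1), $\|A\|_F^2\le K$ and $\operatorname{ed}(A)\le d$, and every nonzero eigenvalue of $A^TA$ is at least $\mu$. In particular $\|w^*\|\le1$. Define
$$H=A^TA+I,\qquad J=\mathcal J(A),\qquad M=I+J .$$
Vectors in $\mathbb R^{n+m}$ have a first block indexed by features and a second block indexed by data points. The subscripts $f$ and $p$ refer to these blocks.

We choose an absolute constant $\delta$ small enough, and then an integer constant $C_1$ large enough. Set
$$t=\lceil C_1d\rceil,\qquad L=\lceil\log_2(1/\epsilon)\rceil+C_1,\qquad P=\lceil1/(d\epsilon^2)\rceil .$$

**Algorithm 1 (one round of training).**

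1. **Select points.** Apply Lemma 4 to $A$ to get $D_p$. Let $\hat A=(I+D_p)^{1/2}A$.
2. **Select features.** Apply Lemma 4 to $\hat A^T$ to get $D_f$. Let $D=\operatorname{diag}(D_f,D_p)$, and tabulate $W=D^{1/2}JD^{1/2}$ on the support of $D$.
3. **Iterate.** Perform $P$ independent *runs*. A run starts from $w_0=0$ and makes *passes* $h=0,\dots,L-1$. Pass $h$ sets $b=(\mu w_h,y)$, $\beta_0=0$ and $z_0=b$. Then, for $l=0,\dots,L-1$, it does the following.
   - Sparsify $z_l$ to $\hat z_l$ by Lemma 3, with parameter $t$.
   - By Lemma 2, find $v_l$ with $(I+W)v_l=D^{1/2}J(\beta_l-\hat z_l)+\rho_l$, where $\|\rho_l\|\le\epsilon$.
   - Set $\beta_{l+1}=\hat z_l+D^{1/2}v_l$ and $z_{l+1}=b-J\beta_{l+1}$.

   The pass ends by defining $w_{h+1}$ as the first block of $z_L$. The result $\tilde w$ of the run is the first block of $\beta_L$ in its last pass.
4. **Output** $(\sqrt m/\sigma)\,\bar w$, where $\bar w$ is the average of the $P$ results.

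The vectors $\hat z_l$, $v_l$ and $\beta_l$ are sparse and are stored explicitly. The vectors $z_l$ and $(w_h,0)$ are stored only as linear combinations of $(0,y)$ and columns of $J$.

**Theorem 1.** Assume (1), and let $0<\epsilon,\eta\le1/2$. In time
$$\tilde O\big(K(d+\epsilon^{-2})\log(1/\eta)\big)$$
one can compute $O(\log(1/\eta))$ vectors, each with $\tilde O(d+\epsilon^{-2})$ nonzero entries, with the following property. For every fixed $x\in\mathbb R^n$, with probability at least $1-\eta$, the median of their inner products with $x$ differs from $x^TX\alpha$ by at most
$$\epsilon\sqrt m\,\big(x^T(XX^T+\sigma^2I)^{-1}x\big)^{1/2}\ \le\ \epsilon\sqrt m\,\|x\|/\sigma. \tag{2}$$

**Corollary 1.** Let $X$ have norm $1$, rank at most $k$ and condition number at most $\kappa$, and let $\lambda\ge0$. With probability at least $1-\eta$, one can estimate $x^TX\alpha$

- to error $\epsilon\kappa\sqrt m\|x\|$ in time $\tilde O\big((k^2\kappa^2+k\kappa^2/\epsilon^2)\log(1/\eta)\big)$;
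- to the error $\epsilon\kappa^2\sqrt m\|x\|$ of [1] in time $\tilde O\big((k^2\kappa^2+k/\epsilon^2)\log(1/\eta)\big)$.

*Proof.* Take $\sigma^2=\lambda+\kappa^{-2}$, $d=k$ and $K=k\kappa^2$. For the second claim, use accuracy $\min(\epsilon\kappa,1/2)$. ∎

Theorem 1 is proved in Sections IV and V.

## IV. Accuracy

Let $F=I+D$ and $\Delta=D-I$. Define
$$G=I-M^{-1}=M^{-1}J=\begin{pmatrix}I-H^{-1}&-H^{-1}A^T\\AH^{-1}&AH^{-1}A^T\end{pmatrix}.$$
Then $\|G\|_F^2=2\operatorname{ed}(A)\le2d$.

Let $\mathcal E$ be the event that $D_p$ is a $\delta$-sample of $A$, that $D_f$ is a $\delta$-sample of $\hat A^T$, and that
$$\|F^{1/2}G\|_F^2\le Cd,\qquad \|F^{1/2}JF^{1/2}\|_F^2\le CK. \tag{3}$$
We have $\mathbb ED_p\preceq I$ and $\mathbb E[D_f\mid D_p]\preceq I$. Hence $\mathbb E\|\hat A\|_F^2\le2K$ and, by concavity, $\mathbb E\operatorname{ed}(\hat A)\le2d$. The two quantities in (3) have expectations at most $4d$ and $8K$. Markov's inequality and Lemma 4 now give $\Pr[\mathcal E]\ge0.99$.

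Until the end of Section IV-C, we fix a $D$ for which $\mathcal E$ holds. In the last pass of a run, let $w^\circ$ be the first block of $M^{-1}b$. The error of the run splits as
$$x^T(\tilde w-w^*)=E_1+E_2,\qquad E_1=x^T(w^\circ-w^*),\quad E_2=x^T(\tilde w-w^\circ).$$
We first analyze a single pass, and then bound the two parts.

### A. The error of one pass

Define
$$\hat G=F^{1/2}GF^{1/2},\qquad \hat\Delta=\Delta F^{-1},\qquad S=\hat G\hat\Delta .$$
Note that $\|\hat\Delta\|\le1$. The following theorem is proved in Appendix C.

**Theorem 2.** If $\delta$ is a small enough absolute constant, then $\|\hat G\|\le C$ and $\|(I+S)^{-1}\|\le C$. Moreover, $T=(I+S)^{-1}S$ satisfies $\|T^l\|\le C2^{-l}$ for all $l\ge0$.

**Theorem 3.** Condition on the history before a pass, which fixes $b$. Let $z^*=M^{-1}b$ and $e_l=z_l-z^*$. For every $l\le L$ we have $\mathbb E\|z_l\|^2\le C(1+\|b\|^2)$, and we can write $F^{1/2}e_l=n_l+r_l$ with $\mathbb En_l=0$ and
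$$\operatorname{Cov}(n_l)\preceq\frac{C(1+\|b\|^2)}{t}I,\qquad \mathbb E\|n_l\|^2\le\frac{Cd(1+\|b\|^2)}{t},\qquad \|r_l\|\le C(2^{-l}\|b\|+\epsilon).$$

*Proof.* By the definition of a step,
$$D^{1/2}(z_{l+1}-z_l)=D^{1/2}J(\beta_l-\hat z_l)-Wv_l=v_l-\rho_l. \tag{4}$$
Put $\xi_l=\hat z_l-z_l$. Then $\beta_{l+1}=z_l+\xi_l+D(z_{l+1}-z_l)+D^{1/2}\rho_l$, which we rewrite as
$$\beta_{l+1}-z_{l+1}=\xi_l+\Delta(e_{l+1}-e_l)+D^{1/2}\rho_l. \tag{5}$$
Since $z_{l+1}=b-J\beta_{l+1}$, we have $Me_{l+1}=-J(\beta_{l+1}-z_{l+1})$. Multiplying by $F^{1/2}M^{-1}$ and using (5) gives
$$(I+S)F^{1/2}e_{l+1}=SF^{1/2}e_l-F^{1/2}G(\xi_l+D^{1/2}\rho_l).$$
As $e_0=Gb$, it follows that
$$F^{1/2}e_l=T^lF^{1/2}Gb-\sum_{j<l}T^{l-1-j}(I+S)^{-1}F^{1/2}G\,(\xi_j+D^{1/2}\rho_j).$$

Let $n_l$ collect the terms containing a $\xi_j$, and let $r_l$ be the rest. Both $\|F^{1/2}G\|$ and $\|F^{1/2}GD^{1/2}\|$ are at most $\|\hat G\|$. So Theorem 2 gives the bound on $r_l$.

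Put $m_l=3+\max_{j<l}\mathbb E\|z_j\|^2$. The $\xi_j$ are martingale differences. Lemma 3, Theorem 2 and (3) therefore give
$$\operatorname{Cov}(n_l)\preceq \frac{Cm_l}{t}I,\qquad \mathbb E\|n_l\|^2\le \frac{Cm_ld}{t}.$$
Since $\|z_l\|\le\|b\|+\|F^{1/2}e_l\|$, we get
$$\mathbb E\|z_l\|^2\le C(1+\|b\|^2)+Cm_ld/t .$$
Choose $C_1$ so that the coefficient of $m_l$ is at most $1/2$. Induction on $l$ then gives $m_l\le C(1+\|b\|^2)$, and all the claims follow. ∎

### B. The bound on $E_1$

The first block of $M^{-1}b$ is $H^{-1}(\mu w_h+A^Ty)$, while $w^*=H^{-1}(\mu w^*+A^Ty)$. By induction, each $w_h$ lies in the range of $A^T$, and so does $w^*$. Let $\Pi$ project onto this range, and put $\Psi=\mu H^{-1}\Pi$. Then $\|\Psi\|\le\mu/(1+\mu)\le1/2$, and
$$w_{h+1}-w^*=\Psi(w_h-w^*)+n^{(h)}+r^{(h)}. \tag{6}$$
Here $n^{(h)}$ and $r^{(h)}$ are the first blocks of $F^{-1/2}n_L$ and $F^{-1/2}r_L$ in pass $h$.

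Let $\phi_h=(\mathbb E\|w_h-w^*\|^2)^{1/2}$. By Theorem 3,
$$\phi_{h+1}\le\tfrac12\phi_h+C\big(\sqrt{d/t}+2^{-L}\big)(1+\phi_h)+C\epsilon .$$
For large $C_1$ this is at most $\frac34\phi_h+C$. Hence $\mathbb E\|b\|^2\le C$ in every pass.

The $n^{(h)}$ are martingale differences. Unrolling (6) therefore gives
$$w_{L-1}-w^*=n'+r', \tag{7}$$
where
$$\mathbb En'=0,\qquad \operatorname{Cov}(n')\preceq (C/d)I,\qquad \mathbb E\|n'\|^2\le C,\qquad \mathbb E\|r'\|^2\le C\epsilon^2 .$$

Define $a=(M^T)^{-1}(x,0)$ and $q=\|F^{1/2}a\|$. Since $M^TM=\operatorname{diag}(H,AA^T+I)$,
$$\|H^{-1}x\|^2\le x^TH^{-1}x=\|a\|^2\le q^2 .$$
Now $E_1=\mu(H^{-1}x)^T(w_{L-1}-w^*)$. By (7), it is the sum of a mean-zero term with variance at most $Cq^2/d$ and a term with second moment at most $C\epsilon^2q^2$.

### C. The bound on $E_2$

In the last pass, $M(\beta_L-z^*)=\beta_L-z_L$. Hence $E_2=a^T(\beta_L-z_L)$, and (5) gives
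$$E_2=a^T\xi_{L-1}+(F^{1/2}a)^T\hat\Delta\,(n_L-n_{L-1}+r_L-r_{L-1})+(D^{1/2}a)^T\rho_{L-1}.$$
The terms containing $\xi_{L-1}$, $n_L$ and $n_{L-1}$ have mean zero and variance at most $Cq^2/d$. The other terms have second moment at most $C\epsilon^2q^2$.

The $P$ runs are independent given $D$. So, on $\mathcal E$,
$$\mathbb E\big[(x^T(\bar w-w^*))^2\mid D\big]\le Cq^2\Big(\frac1{Pd}+\epsilon^2\Big)\le C\epsilon^2q^2 .$$

We now average over $D$. The vector $a$ does not depend on $D$, so $\mathbb Eq^2\le2x^TH^{-1}x$. By Markov's inequality, with probability at least $0.98$, the event $\mathcal E$ holds and
$$|x^T(\bar w-w^*)|\le C\epsilon\,(x^TH^{-1}x)^{1/2}.$$
Run the algorithm with $\epsilon/C$ in place of $\epsilon$. After multiplication by $\sqrt m/\sigma$, this is the bound (2).

## V. Complexity

### A. Selection of points and features

Step 1 takes time $\tilde O(dK)$ by Lemma 4. For Step 2, note that $\hat A_{ij}^2=A_{ij}^2+(D_p)_{ii}A_{ij}^2$, and that $D_p$ has $\tilde O(d)$ nonzero entries. Every required sampling distribution for $\hat A^T$ is thus a mixture of one for $A$ and one for $\tilde O(d)$ weighted rows of $A$. A norm query or a sample costs $\tilde O(d)$, as Lemma 4 allows. Tabulating $W$ costs $\tilde O(d^2)$.

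### B. The small systems

Assume $\mathcal E$ from now on. Each $\beta_l$ has $\tilde O(d)$ nonzero entries, so forming a right-hand side costs $\tilde O(d^2)$. By (4) and Theorem 3, $\mathbb E\|v_l\|^2\le C$. The right-hand side has norm at most $(1+\|W\|)\|v_l\|+\epsilon$, and $\|W\|_F^2\le CK$ by (3). By Lemma 2 and Jensen's inequality, each solve takes expected time $\tilde O(dK)$.

### C. Sparsification

For a vector $\beta$, let $\nu(\beta)=\sum_i|\beta_i|\|J_{*,i}\|$. The signs of $\hat z_l$ agree with those of $z_l$. Hence $\nu(\hat z_l)=u^T\hat z_l$, where $u_i=\operatorname{sgn}((z_l)_i)\|J_{*,i}\|$ and $\|u\|^2\le2K$. Lemma 3 and Theorem 3 give $\mathbb E\nu(\hat z_l)^2\le CK$. Also $\nu(D^{1/2}v_l)\le\|JD^{1/2}\|_F\|v_l\|$. Together these give $\mathbb E\nu(\beta_l)^2\le CK$.

Now $w_{h+1}$ equals $\mu w_h$ plus $A^T$ times the second block of $\beta_L$. Each $z_l$ is therefore a combination of $(0,y)$ and $s=\tilde O(d)$ columns of $J$. Its parameter $\nu$ in Lemma 3 satisfies $\mathbb E\nu^2\le CL^2K$. Uniform sampling gives sampling access to $y$. Since $\mathbb E\|z_l\|^2\le C$, one sparsification takes expected time $\tilde O(dK+d^2)=\tilde O(dK)$.

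### D. The total time

A round has $PL^2$ steps. On $\mathcal E$, its expected time is
$$\tilde O(PdK)=\tilde O(dK+K/\epsilon^2).$$
Its output has $\tilde O(Pd)=\tilde O(d+\epsilon^{-2})$ nonzero entries.

Stop a round, and output zero, if it exceeds $100$ times this time bound. For each fixed $x$, a round then satisfies (2) with probability at least $0.97$. The median of $O(\log(1/\eta))$ independent rounds satisfies (2) with probability at least $1-\eta$. This proves Theorem 1. ∎

## VI. Lower Bound

The hard instances below have entries of fixed magnitude, so that samples and norms reveal nothing. The same device is used in [13].

**Theorem 4.** Let $k\ge3$, $\kappa\ge2$, $0<\epsilon\le1/20$, $0<\eta\le1/10$ and $\lambda=0$. Suppose a classical algorithm estimates $x^TX\alpha$ to error $\epsilon\kappa\sqrt m\|x\|$, with probability at least $1-\eta$, whenever $X$ has norm $1$, rank at most $k$ and condition number at most $\kappa$. Then, in the worst case over such inputs of all sizes, it makes
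$$\Omega\big(k\kappa^2\epsilon^{-2}\log(1/\eta)\big)$$
accesses to $X$. This holds even if $x$ and $y$ are known.

*Proof.* Let $r$ be the largest power of two with $r\le k-1$. Then $r-1\ge k/4$. In $\mathbb R^{r+1}$, take orthonormal Hadamard vectors $u_1,\dots,u_r$, whose first $r$ entries are $\pm1/\sqrt r$ and whose last entry is $0$. Put
$$p=\frac1{(r-1)\kappa^2},\qquad \theta=20\epsilon\le1 .$$

Take $N$ hidden bits, split evenly into classes $c=2,\dots,r$, and let $m=4N+2$. The data points are as follows.

- One point is the last standard basis vector, with label $+1$.
- There are $m/2$ copies of $u_1/(\kappa\sqrt{m/2})$, with label $+1$.
- Each bit of class $c$ gives two equal points with opposite labels. They are $\sqrt{(r-1)/(2N)}\,u_c$ if the bit is $0$, and $\sqrt{(r-1)/(2N)}\,u_1$ if it is $1$.

The magnitudes of the entries do not depend on the bits. An entry query reveals at most one bit, and the other accesses reveal none.

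Let $f$ be the number of ones divided by $pN$. The matrix $XX^T$ has eigenvalue $1$ on the last basis vector and $(1+f)/\kappa^2$ on $u_1$. Its eigenvalue on $u_c$ is the fraction of zeros in class $c$. The paired points cancel in $Xy$, so for $x=u_1$,
$$x^TX\alpha=\frac{\kappa\sqrt{m/2}}{1+f}.$$

Draw the bits independently, either all with mean $p$ or all with mean $(1+\theta)p$. Both means are at most $1/2$. As $N\to\infty$, the value $f$ converges in probability to $1$ in the first case and to $1+\theta$ in the second. With probability tending to one, all eigenvalues of $XX^T$ lie in $[\kappa^{-2},1]$, so the input is admissible.

The two limiting values of $x^TX\alpha/(\kappa\sqrt m)$ differ by at least $\theta/(6\sqrt2)>2\epsilon$. For large $N$, the algorithm therefore distinguishes the two cases, with error probability at most $2\eta$ in each.

Suppose it makes at most $Q$ accesses. Each new bit contributes at most $\theta^2p/(1-p)\le2\theta^2p$ to the relative entropy between the two transcripts. By the Bretagnolle–Huber inequality [24], the two error probabilities sum to at least $\frac12e^{-2Q\theta^2p}$. Hence
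$$Q\ge\frac{\log(1/(8\eta))}{2\theta^2p},$$
which is the claimed bound. ∎

## VII. Discussion

### A. Optimality

Corollary 1 and Theorem 4 match up to logarithmic factors when $k$ is bounded or $\epsilon\le k^{-1/2}$. For the error $\epsilon\kappa^2\sqrt m\|x\|$ of [1], the complexity is $\tilde\Theta(k/\epsilon^2)$ whenever $k\ge3$, $\kappa\ge2$ and $\epsilon\kappa\le\min(k^{-1/2},1/20)$.

Block-encoding methods [23] with amplitude estimation reach error $\epsilon\sqrt m\|x\|/\sigma$ with $\tilde O(\sqrt K/\epsilon)$ quantum queries. For bounded $d$, or for $\epsilon\le d^{-1/2}$, our running time is the square of this, up to logarithmic factors.

### B. The error on typical points

At the $j$-th training point, the first bound in (2) equals $\epsilon\sqrt{m\tau_j(A)}$. Its root mean square over the training set is at most $\epsilon\sqrt d$. It can therefore be made at most $\epsilon_0$, on the scale of the labels $\pm1$, in time $\tilde O(dK/\epsilon_0^2)$. The Euclidean bound in (2) has root mean square $\epsilon\|X\|_F/\sigma$, and would require $\epsilon$ as small as $\epsilon_0/\sqrt K$ for the same conclusion.

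### C. The whole weight vector

Averaging $w_{L-1}$ over $\lceil\epsilon^{-2}\rceil$ runs gives mean squared Euclidean error $O(\epsilon^2)$ on $\mathcal E$, by (7). So with constant probability we can also approximate $X\alpha$ to Euclidean error $\epsilon\sqrt m/\sigma$, by a sparse combination of data points, in time $\tilde O(dK/\epsilon^2)$.

## VIII. Conclusion

The classification expression of a linear LS-SVM can be estimated in time $\tilde O(K(d+\epsilon^{-2}))$. For data of a given rank, the dependence on the condition number and on the inverse error is quadratic, and neither exponent can be lowered. We have not shown that the term $dK$ is necessary when $\epsilon\gg d^{-1/2}$. That question remains open, as do extensions to a nonzero bias and to nonlinear kernels.

## Appendix A: Proof of Lemma 3

We apply the rejection step of [3] recursively, doubling the number of summands each time. If $z=0$, the procedure returns $0$, so assume $z\ne0$. Let $\varphi$ be the random unit vector that equals $\operatorname{sgn}(c_j)a_j/\|a_j\|$ with probability $|c_j|\|a_j\|/\nu$. Then $\mathbb E\varphi=z/\nu$. After $O(s)$ preprocessing, a copy of $\varphi$ can be drawn in constant time.

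**One trial.** Draw $\varphi$, then draw $i$ with probability $\varphi_i^2$, and set $U=\varphi_i$. Let $\bar s$ be the least power of two with $\bar s\ge s$. For $h=1,2,4,\dots,\bar s/2$, do the following.

- Let $U'$ be the mean of the $i$-th entries of $h$ fresh copies of $\varphi$.
- Survive with probability $(U+U')^2/(2U^2+2U'^2)$, and otherwise fail.
- Replace $U$ by $(U+U')/2$.

Let $U_h$ be the mean of $h$ independent copies of $\varphi_i$. We claim that, for every function $\psi$,
$$\mathbb E\big[\mathbf 1\{\text{index }i\text{ survives to size }h\}\,\psi(U)\big]=\mathbb E\big[U_h^2\,\psi(U_h)\big].$$
This is clear for $h=1$. If it holds for $h$, then the left side for $2h$ equals
$$\mathbb E\Big[U_h^2\,\frac{(U_h+U_h')^2}{2U_h^2+2U_h'^2}\,\psi\Big(\frac{U_h+U_h'}2\Big)\Big],$$
where $U'_h$ is an independent copy of $U_h$. By symmetry, we may replace the first factor by $(U_h^2+U_h'^2)/2$. This proves the claim for $2h$.

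Index $i$ thus survives to size $h$ with probability $z_i^2/\nu^2+\operatorname{Var}(\varphi_i)/h$. At size $\bar s$, compute this number and $z_i$ in time $O(s)$. Then accept with the probability that reduces it to exactly $z_i^2/\nu^2$.

Summing over $i$, the trial reaches size $h$ with probability at most $\|z\|^2/\nu^2+1/h$. It then spends time $O(h)$. Its expected cost is therefore $O(\log(2s)+s\|z\|^2/\nu^2)$.

**The estimator.** Perform $N=\lceil t\nu^2\rceil$ trials. Let $Y$ be the number accepted, and let $i_1,\dots,i_Y$ be their indices. Put $Y'=\min(Y,t)$. With $\mathbf e_i$ the standard basis vectors, output
$$\hat z=\frac{\nu^2Y}{NY'}\sum_{r\le Y'}\frac{\mathbf e_{i_r}}{z_{i_r}},$$
or $\hat z=0$ if $Y=0$.

The count $Y$ is binomial with mean $\bar Y=N\|z\|^2/\nu^2$. Given $Y$, the indices are independent with law $z_i^2/\|z\|^2$. Hence $\mathbb E\hat z=z$. For a unit vector $u$, the law of total variance and the inequality $Y^2/Y'\le Y+Y^2/t$ give
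$$\operatorname{Var}(u^T\hat z)\le\frac{\nu^4}{N^2\|z\|^2}\Big(\operatorname{Var}Y+\mathbb E\Big[Y+\frac{Y^2}{t}\Big]\Big)\le\frac{\nu^4}{N^2\|z\|^2}\Big(3\bar Y+\frac{\bar Y^2}t\Big)\le\frac{3+\|z\|^2}t .$$
The time bound follows from $N\le1+t\nu^2$ and $\|z\|\le\nu$. ∎

## Appendix B: Proof of Lemma 4

Let $\ell=\lceil C_0\log(2K)\rceil$, with $C_0$ a large constant. We use Lemma 1 with $\delta'=\delta/3$.

Call an event *likely* if it fails with probability $O(1/\ell)$. The algorithm has $O(\log(2K))$ stages, and each uses $O(1)$ likely events. For large $C_0$, all these events hold together with probability at least $0.999$. Expected sizes and times become likely bounds by Markov's inequality, at the price of a factor $\ell$. If a size or time bound is exceeded, we return $D=0$.

### 1) Reduction to one stage

Let $N$ be the least power of two with $N\ge\ell\max(K,\|B\|_F^2)$. Draw $N$ weighted rows by Lemma 1(a), keeping repeated rows separate. The resulting matrix $B_0$ has rows of norm at most $1$, and $\|B_0\|_F=\|B\|_F$. By concavity, it is likely that $\operatorname{ed}(B_0)=O(d\ell)$.

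For $\theta=N,N/2,\dots,1$, we compute a $\delta'$-sample of $B_0/\sqrt\theta$. Each stage starts from a $\frac12$-sample of this matrix. For $\theta=N$, the zero matrix is one. For smaller $\theta$, the previous output is a $2\delta'$-sample.

Composing the final weights with those of $B_0$ gives a $\delta$-sample of $B$. Both sets of weights are unbiased, so $\mathbb ED\preceq I$.

It remains to describe a stage. Rename $B_0/\sqrt\theta$ as $B$, with rows $b_i^T$. Let $R$ consist of the $s=\tilde O(d)$ weighted rows in the starting sample. It is likely that $\|R\|_F^2=O(K\ell)$. Put $Q=R^TR+I$ and $\Gamma=RR^T+I$. Then
$$\tfrac12(B^TB+I)\preceq Q\preceq\tfrac32(B^TB+I). \tag{8}$$
If $R=0$, omit the column sample and the probes below, and take $Z=0$. The size bound we prove for the output does not involve $s$, so logarithmic factors do not accumulate from stage to stage.

We use the following standard norm estimate twice. Suppose $a^Tg$ is known to error $1/(2\sqrt N)$ for $\ell$ independent standard Gaussian vectors $g$. Take four times the mean square of these values, and add $1/N$. Except with probability $e^{-\Omega(\ell)}$, the result lies between $\|a\|^2$ and $O(\|a\|^2+1/N)$.

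### 2) A sample of the columns of $R$

Let $p_j=\|R_{*,j}\|^2/\|R\|_F^2$. Apply Lemma 1(a) to $R^T$ with $N'=\lceil\ell(1+\|R\|_F^2)\rceil$ draws. This gives weights $\Lambda'$ and an explicit $s\times N'$ matrix $R'$. With $\Gamma'=R'R'^T+I$, the score of a column $r'$ of $R'$ is
$$r'^T\Gamma'^{-1}r'=\big\|[R',\,I]^T\Gamma'^{-1}r'\big\|^2 .$$
The norm estimate gives upper bounds for all these scores, using $\ell$ calls to Lemma 2. The upper bounds sum to $O(s+N'/N)=\tilde O(d)$.

Apply Lemma 1(b) to $R'^T$ with these bounds, and let $\Lambda$ be the composed column weights. Then $\mathbb E\Lambda\preceq I$. It is likely that $\Lambda$ has $\tilde O(d)$ nonzero entries and that
$$R\Lambda R^T+I\succeq\Gamma/2. \tag{9}$$

Let $V=R^T\Gamma^{-1/2}$, with rows $v_j^T$. Let $\mathcal A$ be the likely event that $\Lambda'$ is a $\delta'$-sample of $R^T$ and that the estimates of the scores are upper bounds. We claim that, for every fixed vector $e$,
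$$\mathbb E\big[\mathbf 1_{\mathcal A}\|V^T(\Lambda-I)e\|^2\big]\le4\|e\|^2. \tag{10}$$

For the first draw, $\|v_j\|\le\|R_{*,j}\|$ gives
$$\mathbb E\|V^T(\Lambda'-I)e\|^2\le\|R\|_F^2\|e\|^2/N'\le\|e\|^2 .$$
For the second draw, consider a column of $R'$ that is a copy of column $j$ with weight $\omega$. On $\mathcal A$ we have $\Gamma'\preceq2\Gamma$, so its score is at least $\omega\|v_j\|^2/2$. Its inclusion probability is therefore either $1$ or at least $\omega\|v_j\|^2$. It adds at most $\omega e_j^2$ to the conditional variance. These terms sum to $e^T\Lambda'e$, whose expectation is at most $\|e\|^2$. Combining the two draws proves (10).

### 3) Upper bounds for the row scores

Define, without computing them,
$$Z=B\Lambda R^T(R\Lambda R^T+I)^{-1},\qquad Y=B-ZR .$$
For all vectors $b$ and $z$, completing the square gives
$$\|z\|^2+\|b-R^Tz\|^2=b^TQ^{-1}b+\|\Gamma^{1/2}(z-\Gamma^{-1}Rb)\|^2. \tag{11}$$
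Together with (8), this shows that
$$\tau_i(B)\le\tfrac32\big(\|Z_{i,*}\|^2+\|Y_{i,*}\|^2\big). \tag{12}$$

Put $Z_0=BR^T\Gamma^{-1}$ and $Y_0=B-Z_0R=BQ^{-1}$. Then $Y_0R^T=Z_0$, and hence
$$(Z-Z_0)(R\Lambda R^T+I)=Y_0(\Lambda-I)R^T .$$
By (9),
$$\|(Z-Z_0)\Gamma^{1/2}\|_F\le2\|Y_0(\Lambda-I)V\|_F .$$
By (8), $\|Y_0\|_F^2\le\operatorname{tr}(BQ^{-1}B^T)\le2\operatorname{ed}(B)$. Apply (10) to the rows of $Y_0$, and sum (11) over the rows of $B$. It is then likely that
$$\|Z\|_F^2+\|Y\|_F^2=O(d\ell^2). \tag{13}$$

Given a vector $g$, one call to Lemma 2 with the matrix $R\Lambda^{1/2}$ lets us evaluate any entry of $Zg$ in time $\tilde O(d)$. If $g$ has $c$ nonzero entries, we can likewise evaluate any entry of $Yg=Bg-Z(Rg)$ in time $\tilde O(c+d)$, after first computing $Rg$.

It is likely that $\|R\Lambda^{1/2}\|_F^2$ and $\|B\Lambda^{1/2}\|_F^2$ are $\tilde O(K)$. Solving to accuracy $1/\operatorname{poly}(K)$ then takes time $\tilde O(dK)$, and makes every evaluated entry accurate to $1/(2\sqrt N)$. In particular, the norm estimate gives numbers $\zeta_i$ for which it is likely that
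$$\|Z_{i,*}\|^2\le\zeta_i\quad\text{for all }i,\qquad \sum_i\zeta_i=O(d\ell^2). \tag{14}$$

### 4) A test for a large score

A *probe of size $c$* is a vector
$$g=\sum_{r=1}^c\frac{\chi_r\,\mathbf e_{j_r}}{\sqrt{c\,p_{j_r}}},$$
where the $j_r$ are drawn from $p$ and the $\chi_r$ are standard Gaussians, all independently. For each power of two $c\le2(1+\|R\|_F^2)$, prepare $\ell$ probes and carry out their solves. This takes time $\tilde O(dK)$. All rows share these probes.

Call an entry $B_{ij}$ *heavy* if $B_{ij}^2>4\zeta_i\|R_{*,j}\|^2$, and *light* otherwise. By (14), $|(ZR)_{ij}|\le\sqrt{\zeta_i}\,\|R_{*,j}\|$. Therefore
$$\tfrac12|B_{ij}|\le|Y_{ij}|\le\tfrac32|B_{ij}|\quad\text{(heavy)},\qquad Y_{ij}^2\le9\zeta_i\|R_{*,j}\|^2\quad\text{(light)}. \tag{15}$$

For $u\in\{1,\frac12,\dots,\frac1N\}$, we define the test $(i,u)$. It passes at once if $u=1/N$ or $\zeta_i\ge u$. Otherwise it passes if at least one of the following occurs.

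(i) Among $\lfloor\ell\|b_i\|^2/u\rfloor$ entries sampled from row $i$, one is heavy.

(ii) For one of the $\ell$ probes $g$ of size $c$, the computed value of $|(Yg)_i|$ is at least $\sqrt u$. Here $c$ is the least power of two with $c\ge1+\zeta_i\|R\|_F^2/u$.

The test costs $\tilde O((d+K\zeta_i)/u)$.

*Large rows pass.* Suppose $\|Z_{i,*}\|^2+\|Y_{i,*}\|^2\ge3u$ and $\zeta_i<u$. Then either the heavy entries or the light entries contribute at least $u$ to $\|Y_{i,*}\|^2$.

In the first case, (15) shows that the heavy entries of $b_i$ have squared norm at least $4u/9$. So (i) fails with probability at most $e^{-2\ell/9}$.

In the second case, condition on the indices of a probe. Then $(Yg)_i$ is a centered Gaussian with variance $\sum_rY_{ij_r}^2/(cp_{j_r})$. By (15), the light part of this sum consists of independent terms in $[0,9u]$, and its mean is at least $u$. By the Paley–Zygmund inequality, it is at least $u/2$ with probability at least $1/40$. Each probe thus has $|(Yg)_i|\ge2\sqrt u$ with constant probability, and (ii) fails with probability $e^{-\Omega(\ell)}$.

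By a union bound, it is likely that all such tests pass. Let $u_i$ be the largest $u$ for which the test $(i,u)$ passes. If $u_i<1$, then the test $(i,2u_i)$ fails, so (12) gives
$$\tau_i(B)\le9u_i. \tag{16}$$
This also holds trivially if $u_i=1$.

*Few rows pass.* By (15), event (i) has probability at most $4\ell\|Y_{i,*}\|^2/u$. Event (ii) requires a true value $|(Yg)_i|\ge\sqrt u/2$, and $\mathbb E(Yg)_i^2\le\|Y_{i,*}\|^2$. So it also has probability at most $4\ell\|Y_{i,*}\|^2/u$. Summing over $i$ and $u$, and using (13) and (14), we obtain
$$\mathbb E\sum_iu_i\le1+\sum_i\zeta_i+O(\ell\log N)\|Y\|_F^2=O(d\ell^4). \tag{17}$$

### 5) Sampling the rows

We keep row $i$ with probability $\pi_i=\min(1,9\ell u_i)$ and give it weight $1/\pi_i$. By (16) and Lemma 1(b), the result is likely a $\delta'$-sample. By (17), it likely has $O(d\ell^6)$ nonzero entries.

This does not require running all the tests. Draw independent uniform numbers $\vartheta_i\in(0,1)$. Run the tests $(i,u)$ for $u=1,\frac12,\dots$ as long as $9\ell u\ge\vartheta_i$, and stop at the first pass. A pass is met exactly when $\vartheta_i\le9\ell u_i$, which is the event that we keep the row. In that case we also learn $u_i$, and hence the weight.

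The test $(i,u)$ is run with probability at most $9\ell u$. The expected total cost is therefore
$$\sum_i\sum_u9\ell u\cdot\tilde O\Big(\frac{d+K\zeta_i}{u}\Big)=\tilde O\Big(Nd+K\sum_i\zeta_i\Big)=\tilde O(dK).$$
This completes the stage and the proof. ∎

## Appendix C: Proof of Theorem 2

Let $\hat H=\hat A^T\hat A+I=H+A^TD_pA$, and put
$$U=\hat AH^{-1/2},\qquad V=F_f^{1/2}\hat A^T(\hat A\hat A^T+I)^{-1/2}.$$
The two $\delta$-sample conditions say exactly that
$$\|U^T\hat\Delta_pU\|\le\delta,\qquad \|V^T\hat\Delta_fV\|\le\delta. \tag{18}$$
Since $F=2I+\Delta$, they also give $\|U\|^2\le3$ and $\|V\|^2\le3$.

We factor the blocks of $\hat G$. First, $\hat G_{pp}=UU^T$. Second, $H\preceq\hat H$ gives
$$0\preceq\hat G_{ff}\preceq F_f^{1/2}(I-\hat H^{-1})F_f^{1/2}=VV^T .$$
Hence $\hat G_{ff}=V\Xi_0V^T$ for some $\Xi_0$ with $\|\Xi_0\|\le1$.

Third, put $\Theta=D_pF_p^{-1}$. Then $\|\Theta\|\le1$ and $\hat H-H=\hat A^T\Theta\hat A$. The identity $H^{-1}=\hat H^{-1}+H^{-1}(\hat H-H)\hat H^{-1}$ gives
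$$\hat G_{pf}=\hat AH^{-1}F_f^{1/2}=(I+UU^T\Theta)\hat A\hat H^{-1}F_f^{1/2}=\Xi_1V^T,$$
where $\Xi_1=(I+UU^T\Theta)(\hat A\hat A^T+I)^{-1/2}$ has norm at most $4$. Finally, $\hat G_{fp}=-\hat G_{pf}^T$. These factorizations show that $\|\hat G\|\le C$.

Write $\hat\Delta=\hat\Delta_f+\hat\Delta_p$, padding each block with zeros. The feature columns of $\hat G$ form a bounded matrix times $V^T$. The feature rows form $V$ times a bounded matrix. So (18) gives
$$\|\hat G\hat\Delta_f\hat G\|\le C\delta .$$
It also gives
$$\|\hat\Delta_p\hat G\hat\Delta_p\hat G\hat\Delta_p\|=\|\hat\Delta_pU(U^T\hat\Delta_pU)U^T\hat\Delta_p\|\le C\delta .$$

Expand the first three factors $\hat\Delta$ in $S^4=(\hat G\hat\Delta)^4$. Each of the eight resulting terms contains one of these two products. Hence $\|S^4\|\le C\delta$, while $\|S\|\le C$.

For small $\delta$, the matrix
$$(I+S)^{-1}=(I-S+S^2-S^3)(I-S^4)^{-1}$$
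therefore has norm at most $C$. Consequently $\|T\|\le C$ and
$$\|T^4\|=\|(I+S)^{-4}S^4\|\le C\delta .$$
Choose $\delta$ so that the last bound is at most $1/16$. Then $\|T^l\|\le C2^{-l}$ for all $l$. ∎

## References

[1] C. Ding, T.-Y. Bao, and H.-L. Huang, "Quantum-inspired support vector machine," arXiv:1906.08902.

[2] P. Rebentrost, M. Mohseni, and S. Lloyd, "Quantum support vector machine for big data classification," *Phys. Rev. Lett.* 113, 130503, 2014.

[3] E. Tang, "A quantum-inspired classical algorithm for recommendation systems," *STOC*, 2019.

[4] A. Frieze, R. Kannan, and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *J. ACM* 51, 2004.

[5] J. A. K. Suykens and J. Vandewalle, "Least squares support vector machine classifiers," *Neural Process. Lett.* 9, 1999.

[6] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang, "Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning," arXiv:1910.06151.

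[7] A. Gilyén, Z. Song, and E. Tang, "An improved quantum-inspired algorithm for linear regression," *Quantum* 6, 754, 2022.

[8] N. Chepurko, K. L. Clarkson, L. Horesh, H. Lin, and D. P. Woodruff, "Quantum-inspired algorithms from randomized numerical linear algebra," arXiv:2011.04125.

[9] C. Shao and A. Montanaro, "Faster quantum-inspired algorithms for solving linear systems," *ACM Trans. Quantum Comput.* 3, 2022.

[10] T. Chen, J. L. Kim, A. Ray, S. Chakrabarti, D. Herman, and N. Kumar, "A simple analysis of a quantum-inspired algorithm for solving low-rank linear systems," arXiv:2508.13108.

[11] A. Bakshi and E. Tang, "An improved classical singular value transformation for quantum machine learning," arXiv:2303.01492.

[12] N. S. Mande and C. Shao, "Lower bounds for quantum-inspired classical algorithms via communication complexity," arXiv:2402.15686.

[13] S. Chakrabarti, D. Herman, J. L. Kim, and G. Ozgul, "The quartic gap between quantum and dequantized algorithms for linear algebra is tight," arXiv:2610.42069.

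[14] M. B. Cohen, C. Musco, and C. Musco, "Input sparsity time low-rank approximation via ridge leverage score sampling," arXiv:1511.07263.

[15] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, "Single pass spectral sparsification in dynamic streams," *FOCS*, 2014.

[16] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.* 40, 2011.

[17] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," *FOCS*, 2011.

[18] J. Weare and R. J. Webber, "Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver," arXiv:2309.17270.

[19] K. Atkinson, "Iterative variants of the Nyström method for the numerical solution of integral equations," *Numer. Math.* 22, 1973.

[20] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NIPS*, 2013.

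[21] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.* 8, 2015.

[22] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.* 15, 2009. For the minimum-norm form, see A. Zouzias and N. M. Freris, "Randomized extended Kaczmarz for solving least squares," *SIAM J. Matrix Anal. Appl.* 34, 2013.

[23] S. Chakraborty, A. Gilyén, and S. Jeffery, "The power of block-encoded matrix powers: Improved regression techniques via faster Hamiltonian simulation," *ICALP*, 2019.

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009, Chapter 2.
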